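# How Many Education Levels Does Cursed Signaling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite menu of education levels is fixed before the firm's degree of cursedness $\chi$ is known. We ask how large it must be for Spence's game to have a separating cursed sequential equilibrium at every $\chi\in[0,\bar\chi]$, where $0<\bar\chi<1$. Costs are multiplicatively separable, the number of types is fixed, and marginal costs converge so that the smallest relative gap $\varepsilon$ between adjacent types vanishes. An evenly spaced menu needs order $1/\varepsilon$ levels. We determine the growth exponent of the smallest menu for almost every productivity profile. If the lowest type's cost stays apart from the others, the answer is $\varepsilon^{-1/2+o(1)}$, whatever the number of types. When costs converge along a line, we express the exponent for every profile through Katz–Tao sum-difference exponents, and characterize the exceptions to the square-root law by cross-ratios of productivities. With three or more types, sufficiently small menus force wasteful education to rise with cursedness somewhere.

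## 1 Introduction

Degrees, licenses and certificates come in finitely many grades, which are set long before anyone knows how attentively employers will read them. In the model of Spence (1973), a credential separates two workers only if its cost matches the wage premium it commands. A firm that underestimates the link between education and ability pays a smaller premium, and the match can fail.

Lin and Tan (2025) study such a firm using the Cursed Sequential Equilibrium (CSE) of Fong, Lin and Palfrey (2025), which builds on Eyster and Rabin (2005). With a continuum of education levels, they show that separation survives every $\chi<1$ and becomes cheaper as $\chi$ grows. With finitely many levels it can break down. In their two-type example, two levels sustain separation up to $\chi=31/40$ and three sustain it up to $17/20$. They conjecture that, under suitable conditions, this range keeps expanding as levels are added.

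How many levels does a given range of cursedness require? If $\chi$ were known, one level per type would do. Since it is not, we call a menu *robust* if it admits a separating $\chi$-CSE for every $\chi\in[0,\bar\chi]$, and we study the size $K$ of the smallest robust menu. Section 2 sets up the problem for finitely many types with multiplicatively separable costs.

Section 3 contains the main results. They hold productivities fixed and let marginal costs converge to a limit in which some types are tied. Proposition 3 gives an explicit function $\Lambda$ of the cost gaps such that $K=\Lambda^{1+o(1)}$ for almost every productivity profile. Fine distinctions at the bottom of the type distribution require as many levels as an evenly spaced grid, up to a constant. If the lowest type's cost stays apart, about the square root of that number suffices, however many higher types must be told apart.

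The qualification "almost every" cannot be dropped. When costs converge along a line, Propositions 4 and 5 identify the exponent for every profile and characterize the exceptions. For example, take one unskilled type and three skilled types with nearly equal costs. The exponent is $1/2$ if the skilled types' two productivity gaps have an irrational ratio, and is strictly larger if the ratio is rational. For equally spaced skilled types, the exponent tends to one with their number if and only if the arithmetic Kakeya conjecture holds.

Section 4 shows that the cursed intuitive criterion changes $K$ by at most a constant factor. Section 5 returns to the experiment of Kübler, Müller and Normann (2008). It also shows that, with at least three types, the conclusion that cursedness reduces waste fails on every sufficiently small robust menu. Finally, Section 6 lets the number of types grow. There we prove a superlinear lower bound and a quadratic upper bound, but do not close the gap between them.

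Heumann (2020) studies the cardinality of the message space in sender–receiver games, and Frankel and Kartik (2026) study how waste varies with the stakes when signals form a continuum. Our problem differs in that one finite menu must serve a continuum of games. Cursedness enters only by scaling the wage premium, so the bounds on $K$ apply equally to other uncertainty about that scale.

Our tools come from additive combinatorics. Sum-difference exponents are studied by Katz and Tao (1999, 2002), following Bourgain. Green and Ruzsa (2019) and Cowen-Breen et al. (2020) relate them to sets containing an integer pattern at every scale. We adapt their random dilations and translations to real patterns. Proposition 5 is the qualitative counterpart, for real slopes, of a theorem of Tao (2025) on rational slopes, sharpened by Li (2026), and it uses Tao's polynomial construction. Our contribution is the solution of the menu problem. We prove the tools in the form we need them.

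## 2 Cursed Sequential Equilibrium on a Finite Menu

A worker has type $i\in\{0,\dots,n\}$, drawn from a full-support prior $F$. Productivities satisfy $0<\theta_0<\dots<\theta_n$. Education $e$ costs type $i$ the amount $\kappa_i c(e)$, where $\kappa_0>\dots>\kappa_n>0$ and $c$ is an increasing bijection of $\mathbb R_+$. This covers the specifications $e/\theta$ and $e^2/\theta$ in Lin and Tan (2025). Relabeling levels does not change their number, so we set $c(e)=e$.

The worker chooses from a *menu*, a finite set $M\subset\mathbb R_+$ containing $0$. The firm pays expected productivity under its belief, and the worker receives the wage minus the cost.

In a $\chi$-CSE, the firm's belief after an on-path level is $\chi F$ plus $1-\chi$ times the Bayesian posterior. Off-path beliefs are limits of such beliefs along totally mixed strategies, and the worker best responds. An equilibrium is *separating* if no level is used by two types.

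**Definition 1.** Fix $\bar\chi\in(0,1)$. A menu is *robust* if it admits a separating $\chi$-CSE for every $\chi\in[0,\bar\chi]$. The least size of a robust menu is denoted by $K$.

Write $s=1-\chi$, $s_0=1-\bar\chi$ and $\ell=\log(1/s_0)$. For $1\le i\le n$, let
$$g_i=\frac{\theta_i-\theta_{i-1}}{\kappa_{i-1}},\qquad \varepsilon_i=\frac{\kappa_{i-1}}{\kappa_i}-1 .$$
Thus $\varepsilon_i$ is the cost advantage of type $i$ over the type just below.

**Proposition 1.** *For $\chi<1$, the separating $\chi$-CSE have pure education profiles. These are exactly the $(e_0,\dots,e_n)\in M^{n+1}$ with $e_0=0$ and*
$$s g_i\le e_i-e_{i-1}\le s g_i(1+\varepsilon_i)\qquad(1\le i\le n).\tag{1}$$

A robust menu must therefore contain a ladder of a given shape at every scale $s\in[s_0,1]$, with relative tolerance $\varepsilon_i$ on step $i$.

## 3 The Size of a Robust Menu

The problem is hardest when some tolerances are small. Fix $\theta$ and a limit cost profile $\kappa^*_0\ge\dots\ge\kappa^*_n>0$ with at least one equality. Let $\kappa\to\kappa^*$ through strictly decreasing profiles. Constants may depend on $\theta$, $\kappa^*$ and $\bar\chi$, and $\asymp$ denotes equality up to constant factors. We begin with two benchmarks.

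**Proposition 2.**

1. *With two types, $K=1+\lceil \ell/\log(1+\varepsilon_1)\rceil$.*
2. *With any fixed number of types, the smallest evenly spaced robust menu has size $\asymp 1/\min_i\varepsilon_i$.*

With three or more types, uneven spacing can do much better. Define
$$\rho_i=\max_{j\le i}\varepsilon_j,\qquad \Lambda=\max_{1\le i\le n}\frac1{\sqrt{\varepsilon_i\rho_i}}.$$

**Proposition 3.** *Fix $n$ and $\kappa^*$, and let $\kappa\to\kappa^*$.*

1. *For every $\theta$, there is $c>0$ such that $K\ge c\Lambda$.*
2. *With at most three types, $K\asymp\Lambda$ for every $\theta$.*
3. *With any number of types, $K=\Lambda^{1+o(1)}$ for every $\theta$ outside a Lebesgue-null set that depends only on $\kappa^*$.*

If $\varepsilon_1$ is the smallest gap, then $\Lambda=1/\varepsilon_1$ and even spacing is optimal up to a constant. If $\varepsilon_1$ stays bounded away from zero, then $\Lambda\asymp(\min_i\varepsilon_i)^{-1/2}$. We call this case the *square-root law*.

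The intuition is that the lowest type is anchored at zero, so each possible size of the first step needs its own level. Higher steps are differences of two levels, and $m$ levels can generate order $m^2$ differences. Slack in a lower step, measured by $\rho_i$, lets the upper part of the ladder slide to where the right difference is available. The substance of part 3 is that a single slide can serve many steps at once.

To treat every productivity profile, we need a measure of how economically ladders can share levels.

**Definition 2.** A *configuration* is a finite set $P\subset\mathbb R^2$ of at least two points with distinct second coordinates. For a pattern $a=(a_1<\dots<a_k)$ with $k\ge2$, let $\pi_j(x,u)=x+a_ju$ and
$$\gamma(a)=\inf_P\frac{\log\max_j|\pi_j(P)|}{\log|P|}.$$

Here $u$ is the scale of a ladder and $x$ is its offset. The number $\gamma(a)$ is unchanged by affine transformations of $a$. Its reciprocal is the *sum-difference exponent* of the slopes $a_1,\dots,a_k$ with output slope $\infty$.

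Call a maximal set of types with the same limit cost a *class*. Costs *converge along a line* if $\kappa=\kappa^*+\varepsilon v$ for a fixed vector $v$ and $\varepsilon\downarrow0$. Constants may then depend on $v$.

**Proposition 4.** *Let $\theta$ be arbitrary, and let costs converge along a line.*

1. *If type $0$ shares its class with another type, then $K\asymp1/\varepsilon$.*
2. *Otherwise $K=\varepsilon^{-\gamma+o(1)}$, where $\gamma$ is the maximum of $\gamma((\theta_i)_{i\in I})$ over classes $I$ with at least two types.*

It remains to say when this exponent equals $1/2$.

**Definition 3.** For $k\ge3$, let
$$\lambda=\frac{a_3-a_2}{a_3-a_1},\qquad r_j=\frac{(a_j-a_1)(a_3-a_2)}{(a_j-a_2)(a_3-a_1)}\quad(3\le j\le k).$$
The pattern $a$ is *resonant* if $\lambda$ belongs to the field $\mathbb Q(r_4,\dots,r_k)$ generated by its cross-ratios. For $k=3$ this field is $\mathbb Q$. Two-point patterns are not resonant.

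**Proposition 5.** *Every pattern satisfies $\frac12\le\gamma(a)\le1-\frac1k$. Moreover, $\gamma(a)=\frac12$ if and only if $a$ is not resonant.*

In case 2 of Proposition 4, the square-root law therefore holds exactly when no class has resonant productivities. For $k\ge3$, resonant patterns have measure zero but include all rational patterns.

Let $\gamma_k=\gamma(1,2,\dots,k)$. For rational patterns, configurations may be taken in $\mathbb Q^2$, by applying a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ that keeps the scales distinct. Every rational pattern also embeds affinely in some $(1,\dots,k)$. Known results on sum-difference exponents thus read as follows.

- Katz and Tao (1999) prove $\gamma_3\ge6/11$, which Farnamfar (2026) improves slightly.
- Shin (2026) and Zong (2026) prove $\gamma_3\le\log4/\log12$.
- Katz and Tao (2002) prove $\lim_k\gamma_k\ge1/1.67514$.
- The *arithmetic Kakeya conjecture* asserts that $\lim_k\gamma_k=1$.

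**Corollary 1.** *Let costs converge along a line, with classes $\{0\}$ and $\{1,\dots,n\}$.*

1. *For $n=3$, $K=\varepsilon^{-1/2+o(1)}$ if and only if $(\theta_3-\theta_2)/(\theta_2-\theta_1)$ is irrational. If this ratio is $1$, the exponent lies between $0.545$ and $0.558$.*
2. *If $\theta_1,\dots,\theta_n$ are equally spaced, then $K=\varepsilon^{-\gamma_n+o(1)}$. These exponents tend to $1$ if and only if the arithmetic Kakeya conjecture is true.*

We do not evaluate $\gamma(a)$ for resonant patterns. Its value is an open problem even for $a=(1,2,3)$.

## 4 Robust Menus under the Cursed Intuitive Criterion

Small menus rely on equilibria in which some types acquire more education than separation strictly requires. Does a refinement remove the saving?

An off-path level $m$ is *equilibrium-dominated* for type $i$ if that type's equilibrium payoff exceeds $\bar w-\kappa_im$, where $\bar w$ is the highest conceivable wage. The cursed intuitive criterion of Lin and Tan (2025) requires the belief at $m$ to give each such type its minimal weight $\chi F(i)$. As in Cho and Kreps (1987), we impose no restriction when $m$ is dominated for all types.

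One may take $\bar w=\theta_n$, or the highest wage under a consistent belief, $\bar w=\chi\mathbb E[\theta]+s\theta_n$. Our result holds for both. Let $K^{\mathrm{int}}$ be the least size of a menu that admits, for every $\chi\in[0,\bar\chi]$, a separating $\chi$-CSE satisfying the criterion.

**Proposition 6.** *For every $\theta$ and $\kappa^*$, $K^{\mathrm{int}}\asymp K$ as $\kappa\to\kappa^*$.*

Hence Propositions 3 and 4 and Corollary 1 hold unchanged under the refinement.

## 5 Implications for Experimental Design

In Kübler, Müller and Normann (2008), productivities are $10$ and $50$, and one unit of education costs $45$ and $9$. With the linear costs used by Lin and Tan (2025), Proposition 2 shows that the best menu of $m$ levels is robust up to $\bar\chi=1-5^{-(m-1)}$. The menu $\{0,\frac89\}$ reaches $0.8$. The menu $\{0,\frac8{45},\frac89\}$ reaches $0.96$, compared with $0.85$ for their three-level menu.

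Adding a third type produces a new prediction. Take $\theta=(12,24,36)$, $\kappa=(12,4,3)$ and $M=\{0,1,2,4\}$. By (1), the only separating profile at $\chi=0$ is $(0,1,4)$, while the only one at $\chi=1/3$ is $(0,2,4)$. The more cursed firm induces more education. On small menus such a reversal is unavoidable.

**Proposition 7.** *Let $n\ge2$ and $\bar\varepsilon=\max_{i\ge2}\varepsilon_i$. Suppose $M$ is robust and $|M|-1<\ell/\log(1+\bar\varepsilon)$. For any selection $e(\chi)$ of separating profiles, there are $\chi'<\chi$ in $[0,\bar\chi]$ such that*
$$e_n(\chi)=e_n(\chi')\qquad\text{and}\qquad e_i(\chi)>e_i(\chi')\ \text{ for all }0<i<n.$$

In the setting of Corollary 1, $\bar\varepsilon\asymp\varepsilon$ and $K\le\varepsilon^{-(1-1/n)+o(1)}$. So for every productivity profile and all small $\varepsilon$, *every* smallest robust menu makes total signaling costs rise with cursedness somewhere. This holds even if the least costly separating equilibrium is always selected.

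## 6 Application: Labor Markets with Many Types

Consider a discrete version of the continuum economy in Lin and Tan (2025). Let $\theta_i=1+i/n$ and $\kappa_i=1/\theta_i$, and write $K_n$ for the least size of a robust menu. Any one value of $\chi$ needs only $n+1$ levels.

**Proposition 8.** *For every fixed $k\ge2$, as $n\to\infty$,*
$$n^{1+\gamma_k-o(1)}\le K_n\le \frac{2n^2}{1-\bar\chi}+1 .$$
*In particular, $K_n\ge n^{1.596}$ for all large $n$. If the arithmetic Kakeya conjecture is true, then $K_n=n^{2-o(1)}$.*

Any fixed amount of uncertainty about cursedness thus requires polynomially many levels per type. In each separating equilibrium of such a market, all but a vanishing fraction of the credentials go unused.

## Appendix A: Omitted Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. The *log-length* of $[p,q]$ is $\log(q/p)$. For sets of reals, $A+B$ is the sumset and $tA$ is the dilate.

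### Proof of Proposition 1

In a separating equilibrium, every level used by type $i$ earns $w_i=\chi\mathbb E[\theta]+s\theta_i$. Since costs are strictly increasing, that type uses only one level. Every consistent belief yields a wage of at least $w_0$, so type $0$ chooses $0$. The incentive constraints between types $i-1$ and $i$ are
$$\kappa_i(e_i-e_{i-1})\le s(\theta_i-\theta_{i-1})\le\kappa_{i-1}(e_i-e_{i-1}),$$
which is (1).

Conversely, suppose $e_0=0$ and (1) holds. Since $\kappa$ is decreasing, type $i$ weakly gains from each step $j\le i$ and weakly loses from each step $j>i$. Hence no type gains by imitating another.

At an off-path level $m$, let $j(m)$ be the highest type with $e_j<m$. Assign the belief $\chi F$ plus mass $1-\chi$ on $j(m)$. This belief is consistent: let type $j(m)$ tremble to $m$ with probability $t$, let all other trembles have probability $t^2$, and send $t\to0$. The level $m$ earns the same wage as $e_{j(m)}$ and costs more, so it attracts no type. ∎

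### Proof of Proposition 2

A given value of step $i$ satisfies (1) for an interval of scales $s$ of log-length $\log(1+\varepsilon_i)\le\varepsilon_i$. With two types, each positive level supplies one such interval, which can be placed anywhere. Covering $[s_0,1]$ gives part 1.

The menu $\{0,h,\dots,mh\}$ has $m$ positive differences, so robustness requires $m\ge\ell/\varepsilon_i$ for every $i$. Conversely, if $h=s_0\min_ig_i\varepsilon_i$, then every interval in (1) contains a multiple of $h$. It then suffices to take $m=\lceil\sum_ig_i(1+\varepsilon_i)/h\rceil$. ∎

### Four Lemmas

The first lemma turns approximate ladders into exact ones.

**Lemma 1.** *Fix $L>0$ and $\beta\in(0,1]$. Let $A\subset\mathbb R$ be finite. Suppose that for each $s\in[s_0,1]$ there are $x_0=0$ and $x_1,\dots,x_n\in A$ with $|x_i-x_{i-1}-sg_i|\le L\varepsilon_i$. Then some menu of size at most $C|A|$ contains, for each such $s$, a profile with $e_0=0$ and $e_i-e_{i-1}\in[sg_i,sg_i(1+\beta\varepsilon_i)]$. The constant is uniform for $\kappa$ near $\kappa^*$.*

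*Proof.* Put $h_i=s_0\beta g_i\varepsilon_i$. Choose integers $t_i$ with $x_i-x_{i-1}+t_ih_i\in[sg_i,sg_i+h_i]$. Then $|t_i|\le1+L/(s_0\beta g_i)\le C$. The levels $e_i=x_i+\sum_{j\le i}t_jh_j$ have the required steps and lie in boundedly many translates of $A$. ∎

The next lemma adapts the argument of Green and Ruzsa (2019, Proposition 2.1).

**Lemma 2.** *Let $D\subset\mathbb R$ be finite, with $|D|\ge2$ and diameter at most $R$ times its smallest gap. For $0<\delta\le1$, let $J=1+\lfloor\log(1/\delta)/\log|D|\rfloor$. There are reals $t_1,\dots,t_J$ and a set $T$ with $|T|\le C_R\log^2(2/\delta)$ such that every point of $[0,1]$ is within $\delta$ of $t_1D+\dots+t_JD+T$.*

*Proof.* After an affine change, $D\subset[0,R]$ has gaps of at least $1$. Draw the $t_l$ independently and uniformly from $[0,1]$. For $d\in D^J$, put $z(d)=\lfloor\delta^{-1}\sum_lt_ld_l\rfloor$.

If $d\ne d'$, then $z(d)=z(d')$ has probability at most $2\delta$. Since $|D|^J\ge1/\delta$, the expected number of ordered pairs with equal values, including $d=d'$, is at most $3\delta|D|^{2J}$. Fix $t$ for which the number is at most this bound. By Cauchy–Schwarz, the image $S$ of $z$ has at least $1/(3\delta)$ elements, all in $[0,JR/\delta]$.

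Now draw an integer $\tau$ uniformly from $[-JR/\delta,1/\delta]$. Each integer in $[0,1/\delta]$ lies in $S+\tau$ with probability at least $1/(3(JR+2))$. By a union bound, any number of independent draws exceeding $3(JR+2)\log(2/\delta)$ covers all these integers with positive probability. Let $T$ be $\delta$ times such a set of draws. ∎

For $k\ge3$ we use the coordinates $X=(a_2-a_3)\pi_1$ and $Y=(a_3-a_1)\pi_2$ on $\mathbb R^2$. Direct substitution shows that, up to nonzero factors,
$$\pi_1\propto X,\qquad\pi_2\propto Y,\qquad\pi_j\propto X+r_jY\ \ (j\ge3),\qquad u\propto X+\lambda Y,\tag{2}$$
where $r_3=1$. The following construction is adapted from Tao (2025, Section 4).

**Lemma 3.** *Let $\eta>0$.*

1. *For any reals $z_1,\dots,z_m$, there is a finite set $Q\subset\mathbb Z[z_1,\dots,z_m]$ with $|Q|\ge2$ and $|Q+Q+zQ|\le|Q|^{1+\eta}$ for all $z\in\{1,z_1,\dots,z_m\}$.*
2. *If $k\ge3$ and $a$ is not resonant, some configuration satisfies $\max_j|\pi_j(P)|\le|P|^{(1+\eta)/2}$.*
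3. *If $k\ge3$ and $a^*$ has algebraically independent coordinates, such a configuration exists for every $a$ near $a^*$. Its size is constant, and the ratio of diameter to smallest gap among its scales is uniformly bounded.*

*Proof.* (1) Let $W_d$ be the $\mathbb Q$-span of the monomials of degree at most $d$ in the $z_j$. Since $1\le\dim W_d\le(d+1)^m$, some $d$ satisfies $\dim W_{d+1}\le(1+\eta/2)\dim W_d$. Choose a basis of $W_d$ consisting of monomials, and let $Q$ contain their combinations with coefficients in $\{0,\dots,B-1\}$. Then $|Q|=B^{\dim W_d}$.

In a fixed basis of $W_{d+1}$, the elements of $Q+Q+zQ$ have coordinates of size $O(B)$ with a fixed common denominator. There are thus $O(B^{\dim W_{d+1}})$ of them. Take $B$ large.

(2) Apply part 1 to $r_4,\dots,r_k$, and let $P=Q\times Q$ in the coordinates $(X,Y)$. Since $\lambda\notin\mathbb Q(r_4,\dots,r_k)$, the map $X+\lambda Y$ is injective on $P$. By (2), $P$ is a configuration of size $|Q|^2$ whose projections have size at most $|Q|^{1+\eta}$.

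(3) The $k$ numbers $a_1,a_2,\lambda,r_4,\dots,r_k$ generate the field $\mathbb Q(a)$. At $a^*$ they are therefore algebraically independent, and $a^*$ is not resonant. The elements of $Q$ and of the sumsets in part 1 can then be identified with formal polynomials in $r_4,\dots,r_k$.

Evaluate the same polynomials at a nearby pattern $a$. This cannot increase the sizes of the projections. The finitely many values of $X+\lambda Y$ remain bounded and uniformly separated, by continuity. ∎

For $0<\delta\le1$, let $N_a(\delta)$ be the least size of a set $A\subset\mathbb R$ with the following property: for every $u\in[0,1]$ there is $x\in[0,1]$ such that every $x+a_ju$ is within $\delta$ of $A$.

The normalizations matter only up to constants. Suppose that for every $u$ in some interval of length $\mu>0$, there is $x\in\mathbb R$ such that every $x+a_ju$ is within $L\delta$ of a finite set $A'$. Then
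$$N_a(\delta)\le C|A'|,\tag{3}$$
where $C$ depends only on $k$, $\mu$, $L$ and a bound on $\max_j|a_j|$.

To see this, cover $[0,1]$ by $\lceil1/\mu\rceil$ translates of the interval. Take the union of the sets $A'+a_jt$ over all $j$ and these translations $t$. Next, add all integer translates of its points that have absolute value at most $1+L+\max_j|a_j|$, which allows $x$ to be reduced modulo $1$. Finally, form the sumset with $\{m\delta:m\in\mathbb Z,\ |m|\le L+1\}$. Each operation multiplies the size by a bounded factor.

**Lemma 4.**

1. *For every pattern $a$, $N_a(\delta)=\delta^{-\gamma(a)+o(1)}$ as $\delta\to0$.*
2. *If $a^*$ has algebraically independent coordinates and $\eta>0$, then $N_a(\delta)\le C\delta^{-1/2-\eta}$ for all $\delta\le1$ and all $a$ near $a^*$. If $k\le2$, this holds with $\eta=0$ for every $a^*$.*

*Proof.*

**Step 1: From a configuration to all scales.** Let $P$ be a configuration and $b=\max_j|\pi_j(P)|$. Apply Lemma 2 to its set of scales. Every $u\in[0,1]$ is within $\delta$ of some $\sum_lt_lu_l+\tau$, with $(x_l,u_l)\in P$ and $\tau\in T$. For $x=\sum_lt_lx_l$, the point $x+a_ju$ is within $|a_j|\delta$ of
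$$t_1\pi_j(P)+\dots+t_J\pi_j(P)+a_jT.$$
This set has at most $b^J|T|$ elements. By (3),
$$N_a(\delta)\le C\,b\,\log^2(2/\delta)\,\delta^{-\log b/\log|P|}.$$
This proves the upper bound in part 1. Together with Lemma 3(3), it proves part 2 for $k\ge3$.

For $k=2$, put $m=\lceil\delta^{-1/2}\rceil$. Approximate $u$ within $\delta$ by $u'=p/m+q/m^2$, with integers $0\le p,q\le m$. For $x=-a_1p/m-a_2q/m^2$, the number $x+a_1u'$ depends only on $q$, and $x+a_2u'$ depends only on $p$. Thus (3) gives $N_a(\delta)\le Cm$. For $k=1$, take $x=-a_1u$ in (3).

**Step 2: From all scales to a configuration.** Fix $\eta>0$ and take $Q$ from Lemma 3(1) for $a_1,\dots,a_k$. Apply Lemma 2 to $Q$, and put $E=t_1Q+\dots+t_JQ+T$. Then
$$|E+E+a_jE|\le|T|^3|Q|^{(1+\eta)J}\le C\delta^{-1-2\eta}.$$
For small $\delta$, the set $E\cap[0,1]$ contains a subset $E_0$ of at least $c/\delta$ points that are more than $4\delta$ apart. If $I$ is an interval of length $4\delta$, the translates of $I\cap(E+a_jE)$ by the points of $E_0$ are disjoint subsets of $E+E+a_jE$. Hence
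$$|I\cap(E+a_jE)|\le C\delta^{-2\eta}.$$

Let $A$ attain $N_a(\delta)$. For each $u\in E_0$, move its offset $x\in[0,1]$ by at most $\delta$ to a point $x'\in E$. The pairs $(x',u)$ form a configuration $P$. Each $\pi_j(P)$ lies in $E+a_jE$ and within $2\delta$ of $A$. Therefore
$$(c/\delta)^{\gamma(a)}\le\max_j|\pi_j(P)|\le C|A|\delta^{-2\eta}.$$
Since $\eta$ is arbitrary, the lower bound in part 1 follows. ∎

### Proof of Proposition 3

Put $a_i=g_1+\dots+g_i$ and $a=(a_1,\dots,a_n)$. Let $a^*$ be the value of $a$ at $\kappa^*$.

**Step 1: Lower bound.** Let $M$ be robust, and select a separating profile for each $s$. The first step requires $|M|\ge\ell/\varepsilon_1$, which handles the term $i=1$ of $\Lambda$.

Fix $i\ge2$. Divide $[s_0,1]$ into $q=\lceil\ell/\rho_i\rceil$ intervals of equal log-length $\tau$. Since $\rho_i$ is bounded, $\tau\asymp\rho_i$. A given pair $(e_{i-1},e_i)$ serves scales in an interval of log-length at most $\varepsilon_i$. So each of the $q$ intervals needs at least $\tau/\varepsilon_i$ pairs, and hence at least $\sqrt{\tau/\varepsilon_i}$ levels used by type $i-1$ or type $i$.

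For $j\in\{i-1,i\}$, summing (1) gives $sa_j\le e_j\le sa_j(1+\rho_i)$. Type $j$ can thus use a given level only on an interval of scales of log-length at most $\rho_i$. Such an interval meets boundedly many of the $q$ intervals. Consequently
$$|M|\ge cq\sqrt{\tau/\varepsilon_i}\ge c/\sqrt{\varepsilon_i\rho_i}.$$

**Step 2: Construction.** Call $i$ a *record* if $\varepsilon_i=\rho_i$. Partition $\{1,\dots,n\}$ into blocks, each consisting of a record and the non-records that follow it. On a block, $\rho_i$ has a constant value $\rho$. Let $\delta\le\rho$ be the smallest $\varepsilon_i$ in the block, and let $A$ attain $N_a(\delta/\rho)$.

Write $s=\rho(m+u)$, with an integer $0\le m\le1/\rho$ and $u\in[0,1)$. Choose $x\in[0,1]$ and $y_i\in A$ with $|y_i-x-a_iu|\le\delta/\rho$. For $i$ in the block, set $x_i=\rho(ma_i+y_i)$. Then
$$|x_i-sa_i-\rho x|\le\delta .$$
As $s$ varies, these $x_i$ take at most $C\rho^{-1}N_a(\delta/\rho)$ values.

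At a non-record $i$, the term $\rho x$ cancels, so $|x_i-x_{i-1}-sg_i|\le2\delta\le2\varepsilon_i$. For every $j\ge1$ we have $|x_j-sa_j|\le2\rho_j$, and we set $x_0=0$. So at a record $i$ the error is at most $4\rho_i=4\varepsilon_i$. Lemma 1 and Proposition 1 now give
$$K\le C\sum_{\text{blocks}}\rho^{-1}N_a(\delta/\rho).\tag{4}$$

**Step 3: Counting.** Each block satisfies $(\rho\delta)^{-1/2}\le\Lambda$, and hence $\rho/\delta\le C\Lambda^2$. If $n\le2$, then (4) and Lemma 4(2) give $K\le C\Lambda$.

The map $\theta\mapsto a^*$ is linear and of full rank. The coordinates of $a^*$ are therefore algebraically independent outside a countable union of null hypersurfaces. For such $\theta$ and any $\eta>0$, (4) and Lemma 4(2) give $K\le C\Lambda^{1+2\eta}$ for $\kappa$ near $\kappa^*$. Since $\Lambda\to\infty$, part 3 follows. ∎

### Proof of Proposition 4

If types $i-1$ and $i$ are in the same class, then $\varepsilon_i\asymp\varepsilon$. Otherwise $\varepsilon_i\asymp1$. Part 1 follows from Propositions 2(2) and 3(1).

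For part 2, give each class $I$ with at least two types the pattern $a^I=(\theta_i/\kappa_i^*)_{i\in I}$. By affine invariance and Lemma 4(1), it suffices to prove
$$K\asymp\max_IN_{a^I}(\varepsilon).$$

Within a class, (1) gives $e_i-e_{i-1}=s(a^I_i-a^I_{i-1})+O(\varepsilon)$. So for each $s\in[s_0,1]$, there is $x$ with $e_i=x+sa_i^I+O(\varepsilon)$ for all $i\in I$. By (3), $N_{a^I}(\varepsilon)\le CK$.

Conversely, let $A_I$ attain $N_{a^I}(\varepsilon)$. Given $s$, choose an offset $x^I\in[0,1]$ and points $x_i\in A_I$ within $\varepsilon$ of $x^I+sa_i^I$. Put $x_i=0$ for each type that is alone in its class, including type $0$. The error $|x_i-x_{i-1}-sg_i|$ is $O(\varepsilon)$ within classes and $O(1)$ between classes. In both cases it is $O(\varepsilon_i)$, so Lemma 1 gives $K\le C\sum_I|A_I|$. ∎

### Proof of Proposition 5

**Step 1: The bounds.** Two projections determine a point, so $\gamma(a)\ge1/2$. For the upper bound, take
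$$P=\Big\{\sum_{j=1}^k m_j2^j(-a_j,1):m_j\in\{0,1\}\Big\}.$$
This configuration has $2^k$ points, and $\pi_j$ does not depend on $m_j$. Hence $\gamma(a)\le1-1/k$, which settles $k=2$. For nonresonant patterns with $k\ge3$, Lemma 3(2) gives $\gamma(a)=1/2$.

**Step 2: An intersection rule.** For the resonant case, we combine the copying device of Katz and Tao with von Staudt's construction of arithmetic from incidences.

Let $(X,Y)$ be uniform on a configuration $P$, in the coordinates (2). Write $\log|P|=2h$ and $\log\max_j|\pi_j(P)|=h+\Delta$, so that $\Delta\ge0$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. With $H$ denoting Shannon entropy,
$$H(X,X',Y)=2H(X,Y)-H(Y)\ge3h-\Delta .$$

Call a linear form $f$ in $(X,X',Y)$ *small* if $H(f)\le h+C\Delta$ for all $P$, with $C$ independent of $P$. The forms $X$, $X'$, $Y$, $X+r_jY$ and $X'+r_jY$ are small.

Suppose that small forms span two distinct planes $\langle f_1,f_2\rangle$ and $\langle f_3,f_4\rangle$, and that $f$ lies in both. Each pair determines $f$, and the two pairs together determine $(X,X',Y)$. Submodularity gives
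$$H(f)\le H(f_1,f_2)+H(f_3,f_4)-H(X,X',Y)\le h+C\Delta .$$
Thus $f$ is small.

**Step 3: The small slopes form a field.** Let $G=\{t\in\mathbb R:X+tY\text{ is small}\}$. Then $G$ contains $0$, $1$ and all $r_j$. By symmetry, $X'+tY$ is small for $t\in G$. Given $t,t'\in G$, apply Step 2 to the following rows in order, assuming $t'\neq0$ in the last two.

| Form | First plane | Second plane |
|---|---|---|
| $X-X'$ | $\langle X,X'\rangle$ | $\langle X+Y,\ X'+Y\rangle$ |
| $f=X-X'+(t-t')Y$ | $\langle X-X',Y\rangle$ | $\langle X+tY,\ X'+t'Y\rangle$ |
| $X+(t-t')Y$ | $\langle X,Y\rangle$ | $\langle f,\ X'\rangle$ |
| $f'=X-(t/t')X'$ | $\langle X,X'\rangle$ | $\langle X+tY,\ X'+t'Y\rangle$ |
| $X+(t/t')Y$ | $\langle X,Y\rangle$ | $\langle f',\ X'+Y\rangle$ |

So $G$ is closed under differences and quotients, and is a field. If $a$ is resonant, then $\lambda\in G$. But $X+\lambda Y$ is injective on $P$, so $2h\le h+C\Delta$ for every configuration. Hence $\gamma(a)\ge\frac12+\frac1{2C}$. ∎

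### Proof of Proposition 6

Clearly $K\le K^{\mathrm{int}}$. Choose $\beta\in(0,1]$ such that $\beta\varepsilon_i\le(\theta_n-\theta_i)/(\theta_i-\theta_{i-1})$ for all $i<n$ and all $\kappa$ near $\kappa^*$. Apply Lemma 1 to a smallest robust menu. This gives a menu of size at most $CK$ which, for each $s$, has a separating profile with
$$\kappa_{i-1}(e_i-e_{i-1})\le s(\theta_n-\theta_{i-1})\qquad(1\le i<n).$$
Lower $e_n$ to the smallest level of the menu that is at least $e_{n-1}+sg_n$. Condition (1) still holds.

Use the beliefs from the proof of Proposition 1. At an off-path level $m$, they give minimal weight to every type except $j=j(m)$. It suffices to show that $m$ is either undominated for $j$ or dominated for all types.

If $j<n$, our choices give $\kappa_j(m-e_j)\le s(\theta_n-\theta_j)=w_n-w_j$. Since $\bar w\ge w_n$, the level $m$ is not dominated for $j$.

If $j=n$ and $m$ is dominated for $n$, then $\bar w-w_n<\kappa_n(m-e_n)\le\kappa_i(m-e_n)$ for every $i$. Hence
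$$\bar w-\kappa_im<w_n-\kappa_ie_n\le w_i-\kappa_ie_i,$$
and $m$ is dominated for all types. ∎

### Proof of Proposition 7

Take $|M|$ scales in geometric progression from $s_0$ to $1$. By assumption, their common ratio exceeds $1+\bar\varepsilon$. Type $n$ can use only $|M|-1$ levels, so two of these scales $s<s'$ have the same $e_n$. Let $\chi=1-s$ and $\chi'=1-s'$. For $0<i<n$, condition (1) gives
$$e_n(\chi)-e_i(\chi)\le s(1+\bar\varepsilon)\sum_{j>i}g_j<s'\sum_{j>i}g_j\le e_n(\chi')-e_i(\chi').$$
Therefore $e_i(\chi)>e_i(\chi')$. ∎

### Proof of Proposition 8

Here (1) reads $s\theta_{i-1}/n\le e_i-e_{i-1}\le s\theta_i/n$. These intervals have length at least $s_0/n^2$, and every solution has $e_n\le2$. The multiples of $s_0/n^2$ in $[0,2]$ therefore form a robust menu.

For the lower bound, let $M$ be robust and select a separating profile for each $s$. Constants below depend only on $k$ and $\bar\chi$. Summing the steps gives
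$$e_i=\tfrac s2(\theta_i^2-1)+O(1/n).$$

Fix $y\in[0,s_0/2]$, and let $i$ be the first type with $e_i\ge y$. Every step lies between $s_0/n$ and $2/n$, so $i\le\lceil n/2\rceil$ and $e_i<y+2/n$. It follows that
$$s\theta_i=u(s)+O(1/n),\qquad\text{where }u(s)=\sqrt{s^2+2sy}.$$
For large $n$, the next $k$ types exist. Their levels lie in the window $I_y=(y,\,y+2(k+1)/n)$ and satisfy
$$ne_{i+j}=ne_i+j\,u(s)+O(1/n)\qquad(1\le j\le k).$$

Since $u'(s)=(s+y)/u(s)\ge1$, the values $u(s)$ fill an interval of length at least $\bar\chi$. Apply (3) to the set $n(M\cap I_y)$ and use Lemma 4(1). Uniformly in $y$,
$$|M\cap I_y|\ge cN_{(1,\dots,k)}(1/n)=n^{\gamma_k-o(1)}.$$
There are at least $cn$ disjoint windows, so $|M|\ge n^{1+\gamma_k-o(1)}$.

By Katz and Tao (2002), $\gamma_k>0.596$ for some $k$. Under the arithmetic Kakeya conjecture, $\gamma_k\to1$. These give the last two claims. ∎
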